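# ON THE EXISTENCE OF FEASIBLE ARCS FOR EQUALITY-TYPE QUASIDIFFERENTIABLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Polyakova's regularity condition for a locally Lipschitzian quasidifferentiable equality constraint makes each direction of the linearized cone a limit of directions of feasible chords. We ask when such a direction is tangent to a continuous feasible arc. This is so if her disjointness condition (for a system, its linear independence form) holds at every feasible point. No continuity of the quasidifferential is needed. For one constraint, a dense set of directions is obtained if at every feasible point the directional derivative has no local extremum on the linearized cone. Neither hypothesis guarantees arcs with a prescribed initial velocity, but such arcs exist if linear independence holds uniformly in a neighbourhood.

Key words: Quasidifferentiable Constraints, Kuhn-Tucker Regularity Condition, Feasible Arcs, Topological Degree, Local Connectedness.

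## 1. Introduction

The regularity condition of Kuhn and Tucker [9] requires each direction of the linearized cone to be realized by a feasible arc. Its quasidifferentiable counterpart, introduced by Polyakova [11], requires only a sequence of feasible points. We study whether her two sufficient conditions for regularity also produce arcs.

Imposed at a single point, they do not (Example 1). Imposed at every feasible point, the stronger one gives an arc tangent to each direction of the cone, also for systems, and the weaker one gives a dense set of such directions (Theorems 2 and 3). If the stronger one holds uniformly in a neighbourhood, the initial velocity can be prescribed (Theorem 4).

For one constraint with an upper semicontinuous quasidifferential, the stronger condition makes the feasible set a Lipschitz graph, by Clarke's implicit function theorem [2]. The theorems of Halkin [7] for differentiable constraints and of Dolgopolik [3,4] for quasidifferentiable ones produce tangent vectors rather than continuous arcs. For everywhere differentiable maps of full rank, Saint Raymond [13] treats the case of as many equations as unknowns, and Elekes [6] describes the level sets of a function of two variables. Both sections of theory concern sets of dimension at most one. In higher dimensions even a connected feasible set can fail to be path connected (Example 2). To our knowledge, Theorem 2 is new already for one differentiable constraint in three variables. We also settle the real-valued case of a question of Randrianantoanina [12] on local connectedness of level sets.

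Let $h=(h_1,\dots,h_m):E_n\to E_m$, $1\le m<n$, have locally Lipschitzian quasidifferentiable components. Put $d=n-m$, denote the directional derivative at $x$ by $h_x(g)$, and set

$$\Omega=\{x\mid h(x)=0\},\qquad \gamma_0(x)=\{g\mid h_x(g)=0\},\qquad Q_i(x)=\underline\partial h_i(x)+\bar\partial h_i(x).$$

The quasidifferentials may be chosen arbitrarily at each point. Since $h$ is locally Lipschitzian, $h_x$ is Lipschitzian and

$$h(x+g)=h(x)+h_x(g)+o(\|g\|). \tag{1}$$

The increment of the $i$-th component of $h_x$ along a vector $v$ lies between the minimum and the maximum of $(a,v)$ over $a\in Q_i(x)$. Hence for any $g,v$ there are $a_i\in Q_i(x)$ with

$$h_x(g+v)-h_x(g)=\big((a_1,v),\dots,(a_m,v)\big). \tag{2}$$

Consider the following conditions at a point $x\in\Omega$.

**(R)** Any vectors $a_1\in Q_1(x),\dots,a_m\in Q_m(x)$ are linearly independent.

**(N)** $m=1$, and $h_x$ has no local extremum at any point of $\gamma_0(x)$.

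For $m=1$, (R) is the condition $-\underline\partial h(x)\cap\bar\partial h(x)=\emptyset$ of [11, Theorem 2], and it implies (N). For systems it is the equality part of the qualification in [3]. Condition (N) is that of [11, Theorem 1] with the word "strict" removed. The removal is necessary: in Example 2 of [11], $h_x\equiv0$ at the points where regularity fails.

A *feasible arc* from $x_0$ is a continuous map $x(\cdot):[0,\alpha_0]\to\Omega$, $\alpha_0>0$, with $x(0)=x_0$ and $x(\alpha)\ne x_0$ for $\alpha>0$. A vector $g\neq0$ is *attainable* if some feasible arc satisfies

$$\frac{x(\alpha)-x_0}{\|x(\alpha)-x_0\|}\xrightarrow[\alpha\to+0]{}\frac g{\|g\|}.$$

The attainable vectors and $0$ form a cone $K(x_0)$. If $\Gamma(x_0)$ is the contingent cone, then $K(x_0)\subset\Gamma(x_0)\subset\gamma_0(x_0)$. Regularity in [11] means that the second inclusion is an equality.

Several examples use one construction. Write $s=x^{(1)}$, $t=x^{(n)}$ and $\Sigma=\{s=t=0\}$. Take a closed set $\Omega$ with $\Sigma\subset\Omega\subset\{|t|\le s^2/2\}$ whose complement is a disjoint union of open sets $G^\pm\supset\{\pm t>s^2/2\}$. Let $\Omega'$ consist of the points of $\Omega\setminus\Sigma$ near which $\Omega$ is a smooth hypersurface with $G^+$ on one side and $G^-$ on the other.

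There is a $C^\infty$ function $\psi$ with $\pm\psi>0$ on $G^\pm$ and $\psi=0$ on $\Omega$, whose gradient is non-zero on $\Omega'$ and zero on $\Omega\setminus\Omega'$. To obtain it, multiply local defining functions and the constants $\pm1$ by bump functions supported off $\Omega\setminus\Omega'$, and sum with rapidly decreasing positive weights. Put

$$h(x)=\max\{t-s^2,0\}+\min\{t+s^2,0\}+\psi(x). \tag{3}$$

This function is locally Lipschitzian and quasidifferentiable, and its zero set is $\Omega$. It is differentiable at each point of $\Omega$, with gradient $(0,\dots,0,1)$ on $\Sigma$ and $\nabla\psi$ on $\Omega\setminus\Sigma$. Thus (R) holds on $\Sigma\cup\Omega'$ for the quasidifferential $[\{\nabla h\},\{0\}]$.

**Example 1.** Let $n=2$. Choose an even function $\theta(s)$ which vanishes for $s\ge1$ and which, on each interval $(\frac1{k+1},\frac1k]$, is smooth, vanishes near the right end and tends to $+\infty$ at the left end. Let $\Omega$ be the closure of the graph $t=\frac12s^2\cos\theta(s)$, $s\neq 0$, and define $h$ by (3). Then (R) holds at the origin. However, $\Omega$ contains the limit segment of a topologist's sine curve over each point $|s|=1/k$, and no path can cross it. There is no feasible arc from the origin.

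## 2. Admissible points and the structure of the feasible set

Our hypothesis at nearby points will be much weaker than (R). Introduce the subspace

$$L(x)=\{v\mid h_x(g+\lambda v)=h_x(g)\ \ \forall g\in E_n,\ \lambda\in E_1\}\subset\gamma_0(x).$$

Call $x\in\Omega$ *admissible* if either $\dim L(x)<d$, or $\dim L(x)=d$ and $\gamma_0(x)=L(x)$.

**Lemma 1.** *For $m=1$, a point $x\in\Omega$ fails to be admissible if and only if $h_x(g)\equiv\pm\max\{(a,g),0\}$ for some $a\in E_n$. Each of (R) and (N) implies admissibility.*

**Proof.** Let $m=1$ and $\dim L(x)\ge n-1$. Then $h_x(g)=\lambda\max\{(e,g),0\}+\lambda'\min\{(e,g),0\}$ for some unit vector $e$, and $x$ is admissible exactly when $\lambda\lambda'\neq0$. This proves the first statement. Under (N) the function $h_x$ takes both signs, so $x$ is admissible.

Now assume (R) and $\dim L(x)\ge d$. By (2), the gradient of the $i$-th component of $h_x$, where it exists, lies in $Q_i(x)\cap L(x)^\perp$. These sets are therefore non-empty, and (R) gives $\dim L(x)=d$. By the mean value theorem for Lipschitzian functions, $h_x(g)=((a_i,g))_{i}$ with $a_i\in Q_i(x)\cap L(x)^\perp$. The $a_i$ form a basis of $L(x)^\perp$, so $h_x(g)=0$ only if $g\in L(x)$. ∎

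Throughout the rest of this section and Section 3, $O\subset E_n$ is an open set satisfying

**(A)** All but countably many points of $\Omega\cap O$ are admissible.

The next lemma uses the category argument of Choquet's contingent-paratingent theorem [1].

**Lemma 2.** *Let $F\subset\Omega\cap O$ be non-empty and closed in $O$. There are an open set $V\subset O$ meeting $F$ and an orthogonal splitting $E_n=X\times Y$ such that*

$$\|\eta-\eta'\|\le\|\xi-\xi'\| \tag{4}$$

*holds in one of the following senses:*

(I) *$\dim X=d-1$, and (4) holds for all $(\xi,\eta),(\xi',\eta')\in F\cap V$;*

(II) *$\dim X=d$, and (4) holds for all $(\xi,\eta)\in F\cap V$ and $(\xi',\eta')\in\Omega\cap V$.*

**Proof.** If $F$ has an isolated point, (I) holds near it. Suppose it has none. Let $F_{jk}$ be the set of $y\in F$ such that

$$\|h(y+\alpha g)/\alpha-h(y+\beta g)/\beta\|\le1/j\qquad\forall\,\alpha,\beta\in(0,1/k],\ \|g\|=1.$$

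These sets are closed in $F$, and $\bigcup_kF_{jk}=F$ by (1). By Baire's theorem there is an admissible $x\in F$ which, for every $j$, is interior relative to $F$ to some $F_{jk}$. For $y\in F$ near $x$ and $\alpha\le1/k$, consecutive terms of the list

$$h(y+\alpha g)/\alpha,\qquad kh(y+g/k),\qquad kh(x+g/k),\qquad h_x(g)$$

differ by at most $1/j$ for all unit vectors $g$. Hence

$$h(z)=h_x(z-y)+o(\|z-y\|)\qquad\text{as } y,z\to x,\ y\in F. \tag{5}$$

Let $y_i\in F$ and $y_i'\in\Omega$ tend to $x$, with $\alpha_i=\|y_i'-y_i\|>0$ and $(y_i'-y_i)/\alpha_i\to v$. Then (5) gives $v\in\gamma_0(x)$. If also $y_i'\in F$, apply (5) to $z=y_i'+\alpha_ig$ with both base points $y_i$ and $y_i'$. This gives $h_x(g+v)=h_x(g)$ for all $g$, so $v\in L(x)$ by homogeneity.

If $\dim L(x)<d$, choose $X\supset L(x)$ of dimension $d-1$. Otherwise take $X=L(x)=\gamma_0(x)$. If (4) failed in every neighbourhood of $x$, we would obtain a limit $v\notin X$, which is impossible. ∎

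Let $R$ be the set of points of $\Omega\cap O$ near which $\Omega$ is a topological $d$-manifold. The set $S=(\Omega\cap O)\setminus R$ is closed in $O$.

**Lemma 3.** *The topological dimension of $S$ is at most $d-1$.*

**Proof.** We use two facts from [8]. A subset of $E_n$ which is a countable union of compact sets of dimension at most $d-1$ has dimension at most $d-1$. So does a subset of $E_d$ with empty interior.

Let $F$ consist of the points of $S$ having no neighbourhood in $S$ of dimension at most $d-1$. It is closed in $O$, and it suffices to show that it is empty. If not, apply Lemma 2. By (4), $F\cap V$ is homeomorphic to its projection on $X$.

In case (II) this projection has empty interior. Indeed, over an open subset of the projection, (4) would make $\Omega\cap V$ coincide with the graph $F\cap V$, whose points would then belong to $R$. Thus $\dim(F\cap V)\le d-1$ in both cases. The sets $F\cap V$ and $(S\setminus F)\cap V$ are countable unions of compact sets of dimension at most $d-1$. Hence $\dim(S\cap V)\le d-1$, contrary to $F\cap V\ne\emptyset$. ∎

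## 3. Distribution of the degree among path components

Degree arguments usually produce connected sets of solutions, which need not contain paths. We show that under (A) the degree is carried by path components.

For $W\subset O$ open and $A$ closed in $O$, write $H_q(W|A)=H_q(W,W\setminus A)$ for integral singular homology. The map $h$ induces a homomorphism

$$\deg:H_m(W|\Omega)\to H_m(E_m,E_m\setminus\{0\})=\mathbb Z.$$

If $\sigma$ maps an $m$-ball into $W$ and its boundary into $W\setminus\Omega$, then $\deg[\sigma]$ is the Brouwer degree of $h\circ\sigma$.

Let $P(W)$ be the free abelian group on the path components of $\Omega\cap W$, and let $[x]$ be the path component containing $x$. A path component *occurs* in an element of $P(W)$ if its coefficient is non-zero.

The components $R_j$ of the manifold $R\cap W$ have disjoint open neighbourhoods $N_j\subset W\setminus S$. By excision, $H_m(W\setminus S|\Omega)=\bigoplus_jH_m(N_j|\Omega)$. Choose $x_j\in R_j$ and define

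$$\mu_W:H_m(W\setminus S|\Omega)\to P(W),\qquad \mu_W\Big(\sum z_j\Big)=\sum(\deg z_j)[x_j].$$

Again by excision, $\mu_W(z)=(\deg z)[x]$ whenever $z$ comes from an open set $N\subset W\setminus S$ such that $N\cap\Omega$ is connected and contains $x$. Such classes generate the group, so the maps $\mu_W$ commute with inclusions of open sets.

Alexander duality [14, Section 6.9] identifies $H_q(W|S)$ with the compactly supported Čech cohomology group $\check H_c^{\,n-q}(S\cap W)$. By Lemma 3 this vanishes for $q=m$. We therefore have the exact sequence

$$H_{m+1}(W|S)\xrightarrow{\ \partial\ }H_m(W\setminus S|\Omega)\longrightarrow H_m(W|\Omega)\longrightarrow H_m(W|S)=0. \tag{6}$$

Call $W$ *good* if $\mu_W\partial=0$. In this case $\mu_W$ induces a homomorphism

$$\nu_W:H_m(W|\Omega)\to P(W).$$

These homomorphisms commute with inclusions of good sets, and the coefficients of $\nu_W(z)$ sum to $\deg z$.

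**Lemma 4.** *Any union of good sets is good.*

**Proof.** Since $H_m(W_1\cap W_2|S)=0$, the Mayer-Vietoris sequence shows that $H_{m+1}(W_1\cup W_2|S)$ is generated by classes coming from $W_1$ and $W_2$. This settles finite unions. The general case follows because singular chains have compact supports. ∎

**Lemma 5.** *Let $W_0\supset W_1\supset\cdots$ be good sets such that every neighbourhood of $x\in\Omega$ contains some $\Omega\cap W_k$. Let $z_k\in H_m(W_k|\Omega)$, with $z_{k+1}$ mapped to $z_k$ by inclusion. If $C_0$ occurs in $\nu_{W_0}(z_0)$, there is a path $p:[0,1]\to\Omega$ with $p(0)=x$ and $p((0,2^{-k}])\subset C_0\cap W_k$ for all $k\ge0$.*

**Proof.** If $C_k$ occurs in $\nu_{W_k}(z_k)$, it contains a path component $C_{k+1}$ occurring in $\nu_{W_{k+1}}(z_{k+1})$. We obtain nested path connected sets $C_k\subset\Omega\cap W_k$. Choose $p_k\in C_k$, and on $[2^{-k-1},2^{-k}]$ let $p$ run from $p_{k+1}$ to $p_k$ inside $C_k$. ∎

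**Theorem 1.** *Under (A), every open subset of $O$ is good.*

**Proof.** By Lemma 4 there is a largest open set $O'\subset O$ all of whose open subsets are good. It contains $O\setminus S$. Suppose that $F=O\setminus O'\subset S$ is non-empty, and take $V,X,Y$ from Lemma 2.

We shall show that every point of $F\cap V$ has arbitrarily small good neighbourhoods. Any open $W\subset V$ is then a union of such neighbourhoods and the good set $W\setminus F$. Hence $V\subset O'$, a contradiction.

Place the origin at the given point of $F\cap V$. For small $r>0$ put

$$U=\{\xi\in X\mid\|\xi\|<r\},\qquad W=U\times\{\eta\in Y\mid\|\eta\|<4r\}\subset V.$$

By (4), $F\cap W$ is the graph of a Lipschitzian map $\varphi$ over a relatively closed set $A\subset U$ containing $0$. Extend $\varphi$ continuously to $U$ with $\|\varphi\|\le r$. For $\xi\in U$ define the consistently oriented balls

$$D_\xi=\{(\xi,\varphi(\xi)+\eta)\mid\|\eta\|\le2r\}\subset W.$$

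Excision, the substitution $\eta\mapsto\eta-\varphi(\xi)$ and the Künneth formula give

$$H_{m+1}(W|F)\cong H_{m+1-\dim Y}(U,U\setminus A). \tag{7}$$

Here a chain in $U$ corresponds to the chain swept out by the balls $D_\xi$ over it.

Let $\nu'$ be $\nu_{W\setminus F}$ followed by $P(W\setminus F)\to P(W)$, and consider the exact sequence

$$H_{m+1}(W|F)\xrightarrow{\ \partial'\ }H_m(W\setminus F|\Omega)\longrightarrow H_m(W|\Omega).$$

It suffices to prove that $\nu'\partial'=0$. Indeed, a class $z$ in the image of $\partial$ in (6) is mapped to a class $z'$ in the image of $\partial'$, and $\mu_W(z)=\nu'(z')$.

*Case (I).* Here $\dim Y=m+1$, so the group (7) is generated by $[D_0]$. The class $z_0=\partial'[D_0]$ is represented by the boundary sphere of $D_0$. Its degree is zero because it bounds in $W$.

The ball $D_0$ meets $F$ only at the origin. Thus Lemma 5 applies to $W_k=(2^{-k}W)\setminus F$ and the boundary spheres of $2^{-k}D_0$. Every path component occurring in $\nu_{W\setminus F}(z_0)$ is therefore joined to the origin in $\Omega\cap W$. Hence $\nu'(z_0)=(\deg z_0)[0]=0$.

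*Case (II).* Here $\dim Y=m$, and (4) gives $\|\eta\|<r$ on $\Omega\cap W$. The boundaries of all the $D_\xi$ miss $\Omega$, so $q=\deg[D_\xi]$ does not depend on $\xi$. Since $U$ is convex, $H_1(U,U\setminus A)$ is generated by segments with ends outside $A$. We must therefore show that $\nu'[D_\xi]$ is the same for all $\xi\in U\setminus A$.

For $a\in A$ put $\hat a=(a,\varphi(a))$ and

$$W(a,\rho)=\{(\xi,\eta)\in W\setminus F\mid\|\xi-a\|<\rho\}.$$

By (4), $\Omega\cap W(a,\rho)$ lies within distance $2\rho$ of $\hat a$.

Suppose that the half-open segment $(a,\xi]$ misses $A$. Let $W_0\subset W\setminus F$ be an open set containing $W(a,2\|\xi-a\|)$. Apply Lemma 5 with

$$\xi_k=a+2^{-k}(\xi-a),\qquad z_k=[D_{\xi_k}],\qquad W_k=W(a,2\|\xi_k-a\|)\quad(k\ge1).$$

The balls over $[\xi_{k+1},\xi_k]$ show that these classes are compatible. We obtain:

$(*)$ *If $C$ occurs in $\nu_{W_0}[D_\xi]$, then $C\cup\{\hat a\}$ is path connected.*

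Every $\xi\in U\setminus A$ has such a point $a$ on the segment $[0,\xi]$. Taking $W_0=W\setminus F$ gives $\nu'[D_\xi]=q[\hat a]$. If $q=0$ we are done. If $q\ne0$, it remains to show that all the points $\hat a$ lie in one path component of $\Omega\cap W$.

First let $a,b\in A$, $\ell=\|a-b\|>0$, and suppose that the open segment $(a,b)$ misses $A$. Let $\xi$ be its midpoint and $W_0=W(a,2\ell)$. Since $q\ne0$, some $C$ occurs in $\nu_{W_0}[D_\xi]$. Statement $(*)$ applies to both $a$ and $b$. Hence $\hat a$ and $\hat b$ are joined in $\Omega\cap W$ by a path staying within distance $4\ell$ of $\hat a$.

Now take any $b\in A$. Map each $a\in[0,b]\cap A$ to $\hat a$, and on each complementary interval insert the path just constructed. The resulting map of $[0,b]$ is continuous, since $\varphi$ is continuous and the diameters of the inserted paths tend to zero with the lengths of the intervals. It joins the origin to $\hat b$ in $\Omega\cap W$. ∎

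## 4. Sufficient conditions for a direction to be attainable

**Theorem 2.** *Let (A) hold in an open neighbourhood $O$ of $x_0\in\Omega$, and let (R) hold at $x_0$. Then $K(x_0)=\gamma_0(x_0)$. In particular, if (R) holds at every point of $\Omega$, then $K(x)=\gamma_0(x)$ for every $x\in\Omega$.*

**Proof.** Let $x_0=0$ and $0\ne g\in\gamma_0(0)$. For $\lambda\in E_m$ let $v(\lambda)$ be the element of least norm in the convex compact set $\sum\lambda_iQ_i(0)$. It depends continuously on $\lambda$, and by (R) it vanishes only for $\lambda=0$. Put $\sigma(\lambda)=g+v(\lambda)$. By (2),

$$(\lambda,h_{x_0}(\sigma(\lambda)))\ge\|v(\lambda)\|^2>0\qquad(\lambda\ne0).$$

Take open balls $U_k$ centred at $g$, with radii decreasing to zero and $0\notin\operatorname{cl}U_0$. Choose $\rho_k\downarrow0$ so that $\sigma(\lambda)\in U_k$ for $\|\lambda\|\le\rho_k$. By (1) there are $\alpha_k\downarrow0$ with

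$$(\lambda,h(\alpha\sigma(\lambda)))>0\qquad\text{for }\ 0<\alpha\le\alpha_k,\ \ \rho_{k+1}\le\|\lambda\|\le\rho_k. \tag{8}$$

We may assume that the sets $W_k=\{\alpha v\mid0<\alpha<2\alpha_k,\ v\in U_k\}$ lie in $O$. They are good by Theorem 1.

Let $z_k\in H_m(W_k|\Omega)$ be the class of the map $\lambda\mapsto\alpha_k\sigma(\lambda)$, $\|\lambda\|\le\rho_k$. By (8), $\deg z_k=1$. Decrease the factor from $\alpha_k$ to $\alpha_{k+1}$, and then the radius from $\rho_k$ to $\rho_{k+1}$. This homotopy stays in $W_k$, and by (8) the boundary never meets $\Omega$. Hence $z_{k+1}$ is mapped to $z_k$.

Since $\deg z_0=1$, some path component occurs in $\nu_{W_0}(z_0)$. The path given by Lemma 5 shows that $g$ is attainable. The last assertion follows from Lemma 1. ∎

Derivatives have been used only at points of $\Omega$. Theorem 2 thus covers any locally Lipschitzian map which has a derivative of rank $m$ at each of its zeros.

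**Theorem 3.** *Let $m=1$, let (A) hold in an open neighbourhood $O$ of $x_0\in\Omega$, and let (N) hold at $x_0$. Then $\operatorname{cl}K(x_0)=\gamma_0(x_0)$. In particular, this equality holds throughout $\Omega$ if (N) does.*

**Proof.** Let $x_0=0$. By (N), the cone $\gamma_0(0)$ is nowhere dense. Let $U_0$ be an open ball about a non-zero point of this cone, with $0\notin\operatorname{cl}U_0$. We construct nested open balls $U_k$ and put $W_k=\{\alpha v\mid0<\alpha<2^{-k}\tau,\ v\in U_k\}$, where $\tau$ is so small that $W_0\subset O$.

For $a,b\in U_k\setminus\gamma_0(0)$, the segments $[\alpha a,\alpha b]$ with sufficiently small $\alpha>0$ all define one class $\langle a,b\rangle\in H_1(W_k|\Omega)$. By (N) there are $a_0,b_0\in U_0$ with $h_{x_0}(a_0)<0<h_{x_0}(b_0)$. Their class has degree one, so some $C_0$ occurs in $\nu_{W_0}\langle a_0,b_0\rangle$.

Suppose that $C_k$ occurs in $\nu_{W_k}\langle a_k,b_k\rangle$. Join $a_k$ to $b_k$ by a polygonal line with vertices outside $\gamma_0(0)$, each link lying in an open ball of radius less than $2^{-k}$ with closure in $U_k$. As $U_k$ is convex, $\langle a_k,b_k\rangle$ is the sum of the classes of the links. Hence $C_k$ occurs for some link $[a_{k+1},b_{k+1}]$. Let $U_{k+1}$ be the corresponding ball. Then $C_k$ contains a path component $C_{k+1}$ occurring in $\nu_{W_{k+1}}\langle a_{k+1},b_{k+1}\rangle$.

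Concatenating paths in the $C_k$, as in Lemma 5, shows that the common point of the balls $U_k$ is attainable. This point lies in $U_0$. ∎

**Corollary.** *Under the assumptions of Theorem 2 or Theorem 3, let $f$ be locally Lipschitzian and quasidifferentiable. If $f_{x_0}(g)<0$ for some $g\in\gamma_0(x_0)$, there is a feasible arc from $x_0$ with $f(x(\alpha))<f(x_0)$ for all small $\alpha>0$.*

**Proof.** By continuity of $f_{x_0}$ we may take $g$ attainable. Now apply (1) to $f$. ∎

For $m=1$, under these assumptions, the necessary condition (13) of [11] therefore holds even at points which are only known to be local minima along each feasible arc.

The following examples mark the limits of these results.

**Example 2.** Let $n=3$. Surround the curve $(\alpha,\sin(1/\alpha),\alpha^2/4)$, $\alpha>0$, by a thin smooth tube contained in $\{0<t<s^2/2\}$, with radius tending to zero as $\alpha\to0$. Let $\Omega$ be the union of the plane $t=0$ and the surface of the tube. Include the inside of the tube in $G^-$, and define $h$ by (3). Then (R) holds on all of $\Omega$. The tube accumulates on a segment of the plane, but no path leads from one to the other. Thus $\Omega$ is connected, but neither path connected nor locally connected.

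**Example 3.** The closure cannot be omitted in Theorem 3. In polar coordinates on $E_2$ let $h=rp(\theta)-r^2$. Here $p$ is smooth and $2\pi$-periodic, equals $e^{-1/\theta^2}\sin(1/\theta)$ near $0$, and has only simple zeros apart from $\theta=0$. The function $rp(\theta)+Cr$ is convex for large $C$, so $h$ is quasidifferentiable.

Condition (N) holds at the origin, and at the other points of $\Omega$ we have $\partial h/\partial r=-r\ne0$. A feasible arc from the origin stays in one of the petals $r=p(\theta)>0$. No petal is tangent to the direction $\theta=0$, so this direction of $\gamma_0(0)$ is not attainable.

**Example 4.** The initial velocity cannot be prescribed in Theorem 2. Let $n=2$, $\zeta(t)=\sqrt t\,(3+\sin(1/t))$ and

$$\Omega=\{s\le0,\ t=0\}\cup\{s=\zeta(t),\ t>0\}.$$

The function (3) satisfies (R) on all of $\Omega$. Suppose that a feasible arc has the form $x(\alpha)=(\alpha,0)+o(\alpha)$. Let $\alpha(t)$ be the first time its second coordinate equals $t$. Then $\alpha(t)$ increases with $t$, and $\zeta(t)/\alpha(t)\to1$ as $t\to0$. But there are $t_j<t_j'$ tending to zero with $\zeta(t_j)/\zeta(t_j')\to2$, a contradiction.

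**Remark.** For $m=1$, neither kind of derivative excluded in Lemma 1 can be allowed in (A). In Example 1 the inadmissible points fill the vertical segments, and $h_x\equiv0$ there. Now subtract $\sum_k\beta_k(x)\max\{1/k-|s|,0\}$ from $h$. Here $\beta_k\ge0$ is smooth, has $C^1$-norm at most $2^{-k}$, and is positive exactly on two sufficiently thin open rhombi whose long diagonals are the segments over $|s|=1/k$. Neither $\Omega$ nor the derivative at the origin changes. At all but countably many inadmissible points we now have $h_x(g)=-\max\{(a,g),0\}$ with $a\ne0$.

## 5. Arcs with a prescribed initial velocity

Let $B_\rho(x)$ denote the closed ball of radius $\rho$ about $x$. We need a connected version of the standard error bound lemma (cf. [5, Lemma 2.5]).

**Lemma 6.** *Let $u$ be continuous on $E_n$, let $c,\rho>0$, and put*

$$T=\{z\in B_\rho(x)\mid u(z)\le u(x)-c\|z-x\|\}.$$

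*Suppose that arbitrarily near each $z\in T$ with $u(z)>0$ there is a point $z'$ with $u(z')<u(z)-c\|z'-z\|$. Then the component of $x$ in $T$ contains a point $z$ with $\|z-x\|=\rho$ or $u(z)\le0$.*

**Proof.** Let $T_\delta$ be the compact set of points reachable from $x$ by finite chains in $T$ with steps shorter than $\delta$. A minimum point $z$ of $u$ on $T_\delta$ satisfies $\|z-x\|=\rho$ or $u(z)\le0$, since otherwise a nearby point $z'$ would belong to $T_\delta$. By compactness, $\bigcap_\delta T_\delta$ also contains such a point. This intersection is the component of $x$. ∎

**Theorem 4.** *Let $h$ be Lipschitzian with constant $M$ on an open set $O$, and suppose that for some $c>0$*

$$\Big\|\sum_i\lambda_ia_i\Big\|>c\qquad\forall\,x\in O,\ a_i\in Q_i(x),\ \|\lambda\|=1. \tag{9}$$

(a) *If $y,y'\in\Omega$, $\rho_0=(1+M/c)\|y-y'\|$ and $B_{\rho_0}(y)\subset O$, then $y$ and $y'$ lie in one component of $\Omega\cap B_{\rho_0}(y)$. The set $\Omega\cap O$ is locally path connected.*

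(b) *For any $x_0\in\Omega\cap O$ and $0\ne g\in\gamma_0(x_0)$ there is a feasible arc $x(\alpha)=x_0+\alpha g+o(\alpha)$.*

**Proof.** (a) We show that components of suitably truncated sublevel sets of $\|h\|$ never merge. Put

$$u=\|h\|,\qquad v(x)=u(x)+\tfrac c2\|x-y\|,\qquad Z=\{v\le c\rho_0/2\},\qquad Z_b=Z\cap\{u\le b\}.$$

Then $Z$ is compact and $[y,y']\subset Z\subset B_{\rho_0}(y)$.

For $x\in O\setminus\Omega$ let $\lambda=h(x)/\|h(x)\|$. Let $e$ be the unit vector opposite to the element of least norm in $\sum\lambda_iQ_i(x)$. By (2) and (9),

$$u_x(g+\alpha e)<u_x(g)-c\alpha\qquad\forall\,g\in E_n,\ \alpha>0. \tag{10}$$

On the set $T$ of Lemma 6 we have

$$v(z)\le v(x)-\tfrac c2\|z-x\|. \tag{11}$$

Thus $T\subset Z_b$ if $x\in Z_b$, and (10) allows us to apply that lemma. Taking $\rho>u(x)/c$ shows that every component of $Z_b$ meets $Z_0$.

Suppose that $y$ and $y'$ lie in different components of $Z_0$. Choose a continuous $\chi:Z_0\to\{0,1\}$ with $\chi(y)\ne\chi(y')$. It has at most one continuous extension $Z_b\to\{0,1\}$. If it extends to $Z_b$, then by compactness it extends to a slightly higher level. It does not extend to $Z\supset[y,y']$. The levels admitting an extension therefore form an interval $[0,a)$ with $0<a<\infty$, and $\chi$ is defined and continuous on $Z'=Z\cap\{u<a\}$.

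Fix $x\in Z$ with $u(x)=a$, and put $w=\max\{u-u(x),\,v-v(x)\}$. Then $\{w<0\}\subset Z'$, and (10) gives

$$w_x(g+\alpha e)\le w_x(g)-c\alpha/2 .$$

Hence the points $x+\alpha e$ with small $\alpha>0$ lie in $Z'$, and $\chi$ has a constant value $\chi_0$ on them. Moreover, the open cone $\{w_x<0\}$ is path connected: any two of its points can be moved along $e$ until the segment between them lies in the cone.

We claim that $\chi=\chi_0$ on $Z'$ near $x$. Otherwise take $x_i\to x$ in $Z'$ with $\chi(x_i)\neq\chi_0$, and put $r_i=\|x_i-x\|^{1/2}$. For large $i$, Lemma 6 and (11) join $x_i$ by a connected subset of $Z'$ to a point $x_i'$ with

$$\|x_i'-x_i\|=r_i,\qquad w(x_i')\le w(x_i)-cr_i/2.$$

Along a subsequence, $(x_i'-x)/r_i\to g$ with $w_x(g)\le-c/2$. Choose a compact connected set $\Pi\subset\{w_x<0\}$ containing $e$ and a neighbourhood of $g$. For large $i$ the set $x+r_i\Pi$ lies in $Z'$ and contains both $x_i'$ and $x+r_ie$. This gives $\chi(x_i)=\chi_0$ and proves the claim.

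Consequently $\chi$ extends continuously to $Z_a$, a contradiction. This proves the first statement of (a), and hence the local connectedness of $\Omega\cap O$. In a locally compact, locally connected metric space, connected open sets are path connected [10, §50]. This proves the second statement.

(b) By Lemma 6, for large $k$ there are $y_k\in\Omega$ with

$$\|y_k-x_0-g/k\|\le\|h(x_0+g/k)\|/c=o(1/k).$$

Thus $\|y_k-y_{k+1}\|=o(1/k)$. By (a), these points are joined in $\Omega$ by a path staying within distance $(2+M/c)\|y_k-y_{k+1}\|$ of $y_k$. Parametrize it by $[\frac1{k+1},\frac1k]$ and concatenate. ∎

**Example 5.** Take a diffeomorphism of $E_2$ which is the identity outside the unit disc and rotation through $\pi$ near its centre. Insert rescaled copies in the discs with centres $(2^{-k},0)$ and radii $8^{-k}$, $k\ge1$. Let $h$ be the second coordinate of the resulting map. It is Lipschitzian and everywhere differentiable, with gradient bounded away from zero, so Theorem 4 applies. The gradient takes both values $(0,\pm1)$ arbitrarily near the origin. The Clarke subdifferential there contains zero, so the implicit function theorem of [2] does not apply.

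For one constraint, local connectedness needs only a positive lower bound on the rates of steepest ascent and descent.

**Proposition.** *Let $h:E_n\to E_1$ be merely continuous, let $O$ be open and let $c>0$. Suppose that arbitrarily near each $x\in O$ there are points $x^\pm$ with $\pm(h(x^\pm)-h(x))>c\|x^\pm-x\|$. Then $\Omega\cap O$ is locally connected.*

**Proof.** Let $x\in\Omega$, $\Delta=B_{3\rho}(x)\subset O$ and $A^\pm=\Delta\cap\{\pm h\ge0\}$. Apply Lemma 6 to $C\mp h$ with $C$ large. For $y\in\Omega\cap B_\rho(x)$, the component of $y$ in $A^\pm$ contains a point of $B_{2\rho}(x)$ at which $\pm h\ge c\rho$. By uniform continuity it contains a ball whose radius does not depend on $y$. There are therefore only finitely many such components.

Suppose that $y,y'\in\Omega\cap\Delta$ share a component of $A^+$ and a component of $A^-$. We use Eilenberg's classical argument for unicoherence. Take any continuous $\chi:\Omega\cap\Delta\to\{0,1\}$ and extend it to a continuous real function on $\Delta$. The map equal to $e^{2\pi i\chi}$ on $A^+$ and to $1$ on $A^-$ is continuous, so it equals $e^{2\pi i\omega}$ for a continuous real function $\omega$. Now $\omega$ is integer-valued on $A^-$, and $\omega-\chi$ is integer-valued on $A^+$. Hence $\chi(y)=\chi(y')$, and so $y,y'$ share a component of $\Omega\cap\Delta$.

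Thus only finitely many components of $\Omega\cap\Delta$ meet $B_\rho(x)$. They are closed, so the one containing $x$ is a neighbourhood of $x$ in $\Omega$. Since $x$ and the small number $\rho$ were arbitrary, $\Omega\cap O$ is locally connected. ∎

In particular, all level sets of a continuous co-Lipschitz function $E_n\to E_1$ are locally connected. (Co-Lipschitz means that the image of every ball $B_\rho(x)$ contains the interval of radius $c\rho$ about $h(x)$, for a fixed $c>0$.) In [12] this is proved for uniformly continuous co-Lipschitz functions on the plane and left open in higher dimensions. The question in [12] for general vector-valued co-Lipschitz maps is not settled here.
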